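# Comparison of Information Sources Correlated with the Channel State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlation with the channel state can make a source easier to transmit. We ask which of two sources is better matched to the state when the channel is not fixed in advance. Alphabets are finite, the state $S$ is i.i.d. with a fixed distribution and known non-causally at the encoder, and decoding is lossless. We show that the supremum over all channels of the rate advantage of a source $V$ over a source $U$ is exactly the unique information $UI(S;V\setminus U)$ of Bertschinger, Rauh, Olbrich, Jost and Ay. When the channel input is coordinated with the state, $U$ can replace $V$ for every channel and every target if $H(U)+UI(S;V\setminus U)<H(V)$, and it cannot if the reverse strict inequality holds. When polytopes of targets are allowed, three elementary properties characterize how the rate can depend on the source, up to an additive constant and uniform approximation. For an independent source and two kinds of side information at the decoder, the supremum is instead the one-way secret key capacity. Without coordination, the comparison of rarely active sources is governed by the less noisy order.

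## I. Introduction

The capacity of a channel whose state is known non-causally at the encoder was determined by Gel'fand and Pinsker [1]. If the source is independent of the state, separation is optimal [2], so only the entropy of the source matters. In state amplification [3], the decoder tries to learn the state itself. Le Treust [4], [5] considered a source $U$ with an arbitrary correlation to the state $S$. He obtained the information constraint for lossless decoding under empirical coordination, and showed that the correlation can make transmission feasible.

In that model, entropy no longer ranks the sources. One might expect the mutual information $I(U;S)$ to supply the missing criterion, but it does not. We give an example in which $U$ has a smaller entropy than $V$, has a larger mutual information with the state, and is even less noisy than $V$. Yet there is a channel and a coordination target for which $V$ can be transmitted and $U$ cannot.

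In this paper we determine the right criterion. The largest rate that can be lost by replacing $V$ with $U$ is the unique information of [6], a quantity introduced to decompose mutual information. The upper bound is a short coupling argument. The main work is to show that ordinary channels, with no coordination or cost constraint, approach it. We do this with a family of test channels whose rate can be computed for all sources at once. The same family gives a characterization of the rate as a function of the source, and the answer to the corresponding question for side information at the decoder.

Sec. II defines the model and Sec. III states the results. Sec. IV relates them to earlier work, Sec. V evaluates them for a binary state, and Sec. VI concludes. The proofs are in App. A–E.

## II. System Model

All alphabets are finite, logarithms are in base 2, and $h$ is the binary entropy. We write $A-B-C$ for a Markov chain. The distribution $P_S$ of the state is fixed and has full support on $\mathcal S$.

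A *source* $U$ is specified by a transition probability $P_{U|S}$, and the pairs $(U_i,S_i)$ are i.i.d. The constant source is denoted by $\emptyset$. Two sources $U,V$ are alternatives, so they need no joint distribution. A *coupling* is any $P_{UV|S}$ with marginals $P_{U|S}$ and $P_{V|S}$.

The channel $T(y|x,s)$ is memoryless. A *coordination constraint* is a nonempty closed convex set $\mathcal Q$ of targets $Q(x|s)$. Targets do not involve the source symbol, since they must make sense for every source. If $\mathcal Q$ contains all transition probabilities, there is no coordination.

**Definition II.1.** A code is a pair of maps $f:\mathcal U^n\times\mathcal S^n\to\mathcal X^n$ and $g:\mathcal Y^n\to\mathcal U^n$. The source $U$ is *achievable* for $(T,\mathcal Q)$ if, for every $\varepsilon>0$ and all large $n$, some code has the following two properties with probability at least $1-\varepsilon$:

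- $g(Y^n)=U^n$;
- the empirical distribution of $(S^n,X^n)$ is within variational distance $\varepsilon$ of $\{P_S\otimes Q:Q\in\mathcal Q\}$.

The *rate* of the source is
$$C_{T,\mathcal Q}(U)=\max\big(I(U,W;Y)-I(W;S|U)\big).\tag{1}$$
The maximum is over all $P_{WX|US}$ with $P_{X|S}\in\mathcal Q$, and $Y-(X,S)-(U,W)$. Without coordination we write $C_T(U)$. In particular, $C_T(\emptyset)$ is the Gel'fand–Pinsker capacity.

**Theorem II.2 ([4, Th. III.1]).** *The source $U$ is achievable if $C_{T,\mathcal Q}(U)>H(U)$. It is not achievable if $C_{T,\mathcal Q}(U)<H(U)$.*

The statement in [4] is for a fixed target $Q(x|u,s)$. Applying it to a maximizer of (1) gives the direct part. The converse of [4] also applies. With $J$ uniform on $\{1,\dots,n\}$ and $W=(J,U^{J-1},U_{J+1}^n,Y^{J-1},S_{J+1}^n)$, Fano's inequality and the Csiszár sum identity give
$$H(U)\le I(U_J,W;Y_J)-I(W;S_J|U_J)+o(1).$$
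The distribution of $(S_J,X_J)$ is the mean empirical distribution, which approaches the constraint set. The support lemma [7] bounds $|\mathcal W|$, and compactness concludes.

If the decoder observes side information $Z$, drawn with $P_{UZ|S}$, then $Y$ is replaced by $(Y,Z)$ in (1), with $(W,X)-(U,S)-Z$ [4, Cor. III.3]. We denote this rate by $C^Z_{T,\mathcal Q}(U)$. The quantity $C_T^Z=C_T^Z(\emptyset)$ is the capacity with two-sided state information [8].

**Definition II.3 ([6]).** The *unique information* of $V$ relative to $U$ is
$$UI(S;V\setminus U)=\min_{\text{couplings}} I(S;V|U).\tag{2}$$

It vanishes if and only if some coupling satisfies $S-U-V$. In that case $V$ is called a *garbling* of $U$.

## III. Comparison of Two Sources

**Theorem III.1 (Largest Rate Advantage).** *Let $U$ and $V$ be two sources.*

1) *For every channel and every coordination constraint,*
$$C_{T,\mathcal Q}(V)-C_{T,\mathcal Q}(U)\le UI(S;V\setminus U).\tag{3}$$

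2) *Equality holds for the perfect channel $Y=X$ on the alphabet of $V$, with the single target $Q=P_{V|S}$. In this case $C_{T,\mathcal Q}(V)=H(V)$.*

3) *Without coordination, the supremum over all finite channels is*
$$\sup_T\big(C_T(V)-C_T(U)\big)=UI(S;V\setminus U).\tag{4}$$

The proof is in App. B. By (3), appending to a source a message $M$ independent of $(U,S)$ does not change its rate. Hence $C_{T,\mathcal Q}(U)-H(U)$, when positive, is the supremum of the rates at which such a message can accompany $U$.

**Corollary III.2 (Replacing a Source).**

- *If $H(U)+UI(S;V\setminus U)<H(V)$, then $U$ is achievable for every $(T,\mathcal Q)$ for which $V$ is achievable.*
- *If $H(U)+UI(S;V\setminus U)>H(V)$, then for the channel and target of Theorem III.1.2, $V$ is achievable and $U$ is not.*

Both claims follow from Theorems II.2 and III.1. In the second, $V$ is sent uncoded. Thus, apart from the case of equality, a single channel decides whether $U$ can replace $V$ on all channels.

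**Corollary III.3 (Blackwell Order).** *The inequality $C_T(U)\ge C_T(V)$ holds for every channel if and only if $V$ is a garbling of $U$.*

We next ask whether the rate obeys any other general law. For sources $U_1,\dots,U_k$ and a probability vector $\lambda$, define the *mixture* $U_\lambda=(J,U_J)$, where $J\sim\lambda$ is independent of the state.

**Theorem III.4 (Dependence on the Source).** *For a real function $c$ defined on all sources, the following are equivalent.*

1) *For every $\varepsilon>0$ there are a channel $T$, a polytope $\mathcal Q$ and a constant $\kappa$ such that*
$$|C_{T,\mathcal Q}(U)-\kappa-c(U)|\le\varepsilon\quad\text{for every source }U.$$

2) *For all couplings and all mixtures,*
$$c(U,V)\ge\max\{c(U),c(V)\},\tag{5}$$
$$c(U,V)\le c(U)+I(S;V|U),\tag{6}$$
$$c(U_\lambda)\ge\textstyle\sum_j\lambda_j\,c(U_j).\tag{7}$$

The proof is in App. C. The three properties say that more correlation does not hurt, that one bit of correlation is worth at most one bit of rate, and that mixing does not hurt.

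We now place the correlated variable at the decoder and take the source independent of the state and the side information. Let
$$K(S;Z'\|Z)=\max_{B-A-S-(Z,Z')}\big(I(A;Z'|B)-I(A;Z|B)\big).\tag{8}$$
By [9, Th. 1], this is the one-way secret key capacity from an observer of $S$ to an observer of $Z'$, against an eavesdropper who observes $Z$. It vanishes if and only if $P_{Z|S}$ is less noisy than $P_{Z'|S}$ in the sense of [10].

**Theorem III.5 (Side Information at the Decoder).** *For all $P_{Z|S}$ and $P_{Z'|S}$,*
$$\sup_T\big(C_T^{Z'}-C_T^{Z}\big)=K(S;Z'\|Z).\tag{9}$$

The proof is in App. D. A variable correlated with the state is therefore ranked by the Blackwell order when it is the source, and by the less noisy order when it is side information at the decoder.

Finally, we remove the coordination from Corollary III.2. Its first claim remains true, but the second does not. For $\delta\in(0,1]$, let $U^\delta$ equal $U$ with probability $\delta$ and an idle symbol otherwise, the choice being independent of $(U,S)$. Define
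$$\Lambda=\sup_{\bar Y-S-(U,V)}\big(I(V;\bar Y)-I(U;\bar Y)\big).\tag{10}$$
This quantity is zero when $U$ is less noisy than $V$.

**Theorem III.6 (Removing Coordination).** *Consider channels without coordination.*

1) *Suppose $H(U)+UI(S;V\setminus U)>H(V)$. For every independent message $M$ of sufficiently large entropy, there is a channel for which $(V,M)$ is achievable and $(U,M)$ is not.*

2) *Suppose $H(U)+\Lambda<H(V)$. There is $\delta_0>0$ such that, for all $\delta<\delta_0$, the source $U^\delta$ is achievable for every channel for which $V^\delta$ is achievable.*

3) *Suppose $H(U)+\Lambda>H(V)$. For every $\delta\in(0,1]$, there is a channel for which $V^\delta$ is achievable and $U^\delta$ is not.*

The proof is in App. E. The threshold is thus given by $UI$ when both sources are accompanied by a large message, and by $\Lambda$ when they are rarely active.

## IV. Comparison with Previous Work

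**Correlated source and state.** Proposition IV.2 of [4] bounds the gain $C_T(V)-C_T(\emptyset)$ from below for a given channel. For $U=\emptyset$, Theorem III.1 reduces to the elementary bound $C_T(V)-C_T(\emptyset)\le I(V;S)$, attained by $Y=S$. To our knowledge, two correlated sources have not previously been compared over all channels.

**Value of side information.** Jafar [11, Th. 2] showed that side information at the receiver increases the capacity by at most its entropy. Theorem III.5 gives the exact worst case for two arbitrary observations of the state, when the encoder knows the state. Xu, Chen, Weissman and Zhang [12] study a different comparison, that of noisy state information at the encoder.

**Comparison of experiments.** Corollary III.3 is an analogue of Blackwell's theorem [13], and (4) is an analogue of Le Cam's randomization criterion [14]. In both, rates take the place of decision risks. The convex duality in App. B has a quadratic counterpart due to Bołbotowski and Bouchitté [15]. They express Zolotarev's second-order distance through the least variance of a common majorant in the convex order.

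**Unique information.** Definition (2), and the idea of optimizing over couplings, come from [6], where decision problems explain when $UI$ vanishes. Banerjee, Olbrich, Jost and Rauh [16] proved that $UI$ is an upper bound on the one-way secret key capacity. By (4) and (9), the two sides of their inequality are worst-case rate differences for the same class of channels. Tian and Shamai [17] interpreted the complementary quantity, the synergy, as a lower bound on the cooperative gain of a broadcast channel. Yao and Jafar [18] made that interpretation exact under non-signaling assistance. Equation (4) is an identity for $UI$ itself, for unassisted point-to-point transmission.

## V. Numerical Results

Let $S$ be uniform on $\{0,1\}$.

The sources in the example of [4] are outputs of binary symmetric channels with input $S$ and crossover probability $(1-\alpha)/2$. These sources are ordered by garbling. Hence the rate is nondecreasing in $\alpha$ for every channel. By (4), the supremum of the gain from $\alpha$ to $\alpha'>\alpha$ is $h(\frac{1-\alpha}2)-h(\frac{1-\alpha'}2)$.

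Now let $V$ be the output of a binary symmetric channel with crossover probability $p$. Let $U$ be the output of an erasure channel with erasure probability $e\ge2p$, $e>0$. Then
$$UI(S;V\setminus U)=e\big(1-h(p/e)\big).\tag{11}$$
Indeed, for every coupling, $I(S;V|U)=e\cdot I(S;V|U\text{ erased})$. Given an erasure, $S$ is uniform and $V\ne S$ has probability at most $p/e$, so Fano's inequality gives the lower bound. It is attained by placing all the errors of $V$ on the erasures.

Take $p=0.27$ and $e=0.78$.

| | Entropy | Mutual information with $S$ |
|---|---|---|
| $U$ | 0.980 | 0.220 |
| $V$ | 1.000 | 0.159 |

Since $e\le4p(1-p)$, the source $U$ is less noisy than $V$ [19]. Hence $\Lambda=0$ and $K(S;V\|U)=0$, while (11) gives $UI(S;V\setminus U)\simeq0.054$.

- As side information at the decoder, $U$ is at least as good as $V$ for every channel.
- As a source, $V$ has a rate that exceeds that of $U$ by more than $0.05$ bit on some channel without coordination.
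- We have $H(U)+UI(S;V\setminus U)\simeq1.034>H(V)$. On the perfect binary channel with target $P_{V|S}$, the source $V$ is achievable and $U$ is not.
- For small $\delta$ and without coordination, $U^\delta$ can replace $V^\delta$ on every channel. With coordination it cannot, because
$$H(U^\delta)+UI(S;V^\delta\setminus U^\delta)-H(V^\delta)\simeq0.034\,\delta>0$$
by (24) below. Coordination is therefore essential in the second claim of Corollary III.2.

## VI. Conclusion

The unique information is the exact worst-case loss of rate when one state-correlated source replaces another. With coordination, it also decides when the replacement preserves achievability. For side information at the decoder, the worst-case loss is the one-way secret key capacity.

We have not settled the cases of equality in Corollary III.2 and Theorem III.6. The exact replacement threshold without coordination also remains open between the two regimes of Theorem III.6.

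## Appendix A. A Family of Test Channels

We first recall a standard reduction. By the functional representation lemma [7], $X$ is a function of $(U,W,S,R)$ for some finite $R$ independent of $(U,W,S,Z)$. Replacing $W$ by $(W,R)$ preserves $P_{X|S}$ and $I(W;S|U)$, and does not decrease $I(U,W;Y,Z)$. We may therefore assume that **$X$ is a function of $(U,W,S)$**. In that case $I(U,W,S;Y)=I(X,S;Y)$, and the chain rule gives
$$I(U,W;Y)-I(W;S|U)=I(X,S;Y)-I(S;W,Y|U).\tag{12}$$

Fix the following data:

- a finite set $\mathcal A$ and a function $\varphi$ on $\mathcal A$;
- a reward $\ell:\mathcal A\times\mathcal S\to[0,L]$;
- a nonempty closed convex set $\mathcal K$ of transition probabilities $Q(a|s)$.

Let $N$ be a prime with $N\ge\max\{|\mathcal A|,2|\mathcal S|,2^{2L}\}$, and identify $\mathcal A$ with a subset of $\mathbb F_N$. The channel $T_N$ has input $x=(a,b,d)\in\mathcal A\times\mathbb F_N\times\mathbb F_N$. Its output $(Y_0,Y_1,Y_2)$ has conditionally independent components:

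- $Y_0=\varphi(a)$;
- $Y_1$ is a uniform point on the line $\{(t,at+b):t\in\mathbb F_N\}$;
- $Y_2=d$ with probability $\ell(a,s)/\log N$, and $Y_2$ is erased otherwise.

Let $\mathcal Q$ be the set of targets whose $a$-marginal belongs to $\mathcal K$. It is a polytope if $\mathcal K$ is, and it imposes no constraint if $\mathcal K$ imposes none.

The lines are the familiar affine hash functions [20]. Here they force the auxiliary random variable to describe $A$, while $Y_1$ itself need not reveal $A$. The rare output $Y_2$ contributes $\ell(A,S)$ bits on average and reveals almost nothing about the state.

For a given $P_{UZ|S}$, define
$$\Psi_{U,Z}(Q)=\max\big(I(U,A;\varphi(A),Z)-I(A;S|U)\big).\tag{13}$$
The maximum is over all $P_{A|US}$ with $P_{A|S}=Q$ and $A-(U,S)-Z$.

**Lemma A.1.** *For every $P_{UZ|S}$,*
$$0\le C^Z_{T_N,\mathcal Q}(U)-\log N-\max_{Q\in\mathcal K}\big(\Psi_{U,Z}(Q)+\mathbb E_Q\,\ell(A,S)\big)\le\varepsilon_N,$$
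*where*
$$\varepsilon_N=h\Big(\frac{|\mathcal S|}N\Big)+\frac{|\mathcal S|}N\log|\mathcal A|+h\Big(\frac L{\log N}\Big)\longrightarrow0.$$

*Proof of the lower bound.* Take $W=X=(A,B,D)$, with $B,D$ uniform and independent of each other and of $(A,U,S,Z)$. Then $I(W;S|U)=I(A;S|U)$, and
$$I(U,W;Y,Z)\ge I(U,A;Y_0,Z)+I(B;Y_1|U,A)+I(D;Y_2|U,A,Y_1).$$
The second term equals $\log N$, because $(A,Y_1)$ determines $B$. The third equals $\Pr(Y_2\text{ not erased})\log N=\mathbb E\,\ell(A,S)$. Maximizing over $P_{A|US}$ gives the claim.

*Proof of the upper bound.* Put $G=(U,W)$ and assume that $X$ is a function of $(G,S)$.

Given $G$, there are at most $|\mathcal S|$ possible lines. Two distinct lines have at most one common point. Hence $(G,Y_1)$ identifies the line, and so $A$, except with probability at most $|\mathcal S|/N$. Fano's inequality gives
$$H(A|G,Y_1)\le h(|\mathcal S|/N)+(|\mathcal S|/N)\log|\mathcal A|.\tag{14}$$
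The output $Y_2$ is unerased with probability $\mathbb E\ell/\log N\le L/\log N\le1/2$. Therefore
$$H(Y_2)\le h(L/\log N)+\mathbb E\ell.\tag{15}$$
Since $Y_0$ is a function of $A$, and $H(Y_1|G,A,Z)\ge H(Y_1|G,X,Z)=\log N$, we have
$$\begin{aligned}H(Y_1|G,Y_0,Z)&=H(Y_1|G,A,Z)+I(A;Y_1|G,Y_0,Z)\\&\ge\log N+H(A|G,Y_0,Z)-H(A|G,Y_1).\end{aligned}\tag{16}$$

Set $\rho=\log N+\mathbb E\ell+\varepsilon_N$. Then $I(G;Y,Z)-I(W;S|U)$ is successively bounded as follows:
$$\le I(G;Y_0,Z)+2\log N-H(Y_1|G,Y_0,Z)+H(Y_2)-I(W;S|U)\tag{17}$$
$$\le\rho+I(G;Y_0,Z)-H(A|G,Y_0,Z)-I(W;S|U)\tag{18}$$
$$=\rho+I(G,A;Y_0,Z)-I(W,A;S|U)\tag{19}$$
$$\le\rho+I(U,A;Y_0,Z)-I(A;S|U).\tag{20}$$

Eq. (17) follows from the chain rule and $H(Y_1)\le2\log N$.

Eq. (18) follows from (14)–(16).

Eq. (19) holds because $A$ is a function of $(G,S)$, so that $I(W,A;S|U)=I(W;S|U)+H(A|G)$.

Eq. (20) uses $I(W;Z|U,A)\le I(W;S|U,A)$, which follows from $W-(U,A,S)-Z$.

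Since $P_{A|S}\in\mathcal K$, the proof is complete. ∎

**Lemma A.2.** *Suppose that $\Psi_{U,Z}$ is concave. For every $P_{VZ'|S}$ and every $Q^\star(a|s)$,*
$$\sup_T\big(C_T^{Z'}(V)-C_T^Z(U)\big)\ge\Psi_{V,Z'}(Q^\star)-\Psi_{U,Z}(Q^\star).$$

*Proof.* By compactness in (13), $\Psi_{U,Z}$ is upper semicontinuous. Being concave, it is the pointwise infimum of its affine majorants. Since $P_S$ has full support, every affine function of $Q$ has the form $\kappa-\mathbb E_Q\ell$. Adding a constant to both $\kappa$ and $\ell$, we may take $\ell\ge0$. Hence, for every $\varepsilon>0$, some reward satisfies
$$\max_Q\big(\Psi_{U,Z}(Q)+\mathbb E_Q\ell\big)\le\Psi_{U,Z}(Q^\star)+\mathbb E_{Q^\star}\ell+\varepsilon.\tag{21}$$
Apply Lemma A.1 with this reward and no constraint. Use its upper bound and (21) for $(U,Z)$, and its lower bound at $Q^\star$ for $(V,Z')$. Let $N\to\infty$, then $\varepsilon\to0$. ∎

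## Appendix B. Proof of Theorem III.1

*1)* Let $(W,X)$ attain $C_{T,\mathcal Q}(V)$, and take a coupling that attains (2). Combine the two distributions so that $U-(V,S)-(W,X,Y)$. For the source $U$, use the auxiliary random variable $(V,W)$. The target $P_{X|S}$ is unchanged, so
$$\begin{aligned}C_{T,\mathcal Q}(U)&\ge I(U,V,W;Y)-I(V,W;S|U)\\&\ge I(V,W;Y)-I(W;S|U,V)-I(V;S|U)\\&\ge C_{T,\mathcal Q}(V)-UI(S;V\setminus U).\end{aligned}$$
The last step uses $I(W;S|U,V)\le I(W;S,U|V)=I(W;S|V)$.

*2)* For $Y=X$, the right side of (12) is $H(X)-I(S;W,X|U)$. This is at most $H(X)-I(S;X|U)$, with equality for $W=X$. The transition probabilities $P_{X|US}$ with $P_{X|S}=P_{V|S}$ are precisely the couplings of $U$ and $V$. Therefore
$$C_{T,\mathcal Q}(U)=H(V)-UI(S;V\setminus U).$$
Taking $U=V$ gives $C_{T,\mathcal Q}(V)=H(V)$.

*3)* Take $\varphi$ and $Z$ constant. If $A$ is the source with $P_{A|S}=Q$, then (13) becomes
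$$\Psi_U(Q)=-UI(S;A\setminus U).\tag{22}$$
This function is concave, because $I(A;S|U)$ is convex in $P_{A|US}$ and $Q$ is linear in $P_{A|US}$. Choose $\mathcal A=\mathcal V$ and $Q^\star=P_{V|S}$. Then $\Psi_V(Q^\star)=0$ and $\Psi_U(Q^\star)=-UI(S;V\setminus U)$. Lemma A.2 and part 1) give (4). ∎

We record a consequence used in Sec. V. Let
$$\Gamma_\ell(U)=\max_{P_{A|US}}\big(\mathbb E\,\ell(A,S)-I(A;S|U)\big).$$
Lemma A.1 and (3) give $\Gamma_\ell(V)-\Gamma_\ell(U)\le UI(S;V\setminus U)$. Together with (21) and (22), this shows that
$$UI(S;V\setminus U)=\sup_{\mathcal A,\ell}\big(\Gamma_\ell(V)-\Gamma_\ell(U)\big).\tag{23}$$
The maximization defining $\Gamma_\ell$ is carried out separately for each source symbol. Hence $\Gamma_\ell(U^\delta)=\delta\,\Gamma_\ell(U)+(1-\delta)\,\Gamma_\ell(\emptyset)$, and (23) yields
$$UI(S;V^\delta\setminus U^\delta)=\delta\cdot UI(S;V\setminus U).\tag{24}$$

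## Appendix C. Proof of Theorem III.4

*1) implies 2).* By (3), $C_{T,\mathcal Q}$ satisfies (5) and (6). For (7), use an optimal $(W,X)$ for $U_j$ when $J=j$. The resulting target belongs to $\mathcal Q$ by convexity, and
$$I(J,U_J,W;Y)-I(W;S|J,U_J)\ge I(U_J,W;Y|J)-I(W;S|J,U_J)=\sum_j\lambda_jC_{T,\mathcal Q}(U_j).$$
All three properties are preserved by adding constants and by uniform limits.

*2) implies 1).* Properties (5) and (6) give
$$c(V)-c(U)\le UI(S;V\setminus U).\tag{25}$$

Fix $\varepsilon>0$. We first construct sources $U_1,\dots,U_k$ such that every source $U$ satisfies, for some $j$,
$$UI(S;U_j\setminus U)\le\varepsilon,\qquad UI(S;U\setminus U_j)\le2\varepsilon.\tag{26}$$

Partition the simplex of distributions on $\mathcal S$ into $m$ cells, so small that entropy varies by at most $\varepsilon$ on the convex hull of each. Let $\hat U$ be the index of the cell containing $P_{S|U}(\cdot|U)$. Then
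$$I(S;U|\hat U)=H(S|\hat U)-H(S|U)\le\varepsilon.$$

Choose $\eta\in(0,1/2]$ with $h(\eta)+\eta\log m\le\varepsilon$. Let $P_{U_1|S},\dots,P_{U_k|S}$ be a finite $\eta$-net of the transition probabilities from $\mathcal S$ to $\{1,\dots,m\}$, for the largest variational distance between rows. For some $j$ there is a coupling with $\Pr(U_j\ne\hat U)\le\eta$ and $U_j-(\hat U,S)-U$. By Fano's inequality, both $H(U_j|\hat U)$ and $H(\hat U|U_j)$ are at most $\varepsilon$. Hence
$$I(S;U_j|U)\le H(U_j|\hat U)\le\varepsilon,$$
$$I(S;U|U_j)\le H(\hat U|U_j)+I(S,U_j;U|\hat U)=H(\hat U|U_j)+I(S;U|\hat U)\le2\varepsilon.$$
This proves (26).

Now apply Lemma A.1 with $\varphi$ and $Z$ constant and
$$\mathcal A=\{1,\dots,k\}\times\{1,\dots,m\},\qquad\ell((j,u),s)=c(U_j)-\min_ic(U_i).$$
Let $\mathcal K$ be the polytope of all $P_{U_\lambda|S}$. With $\kappa=\log N-\min_ic(U_i)$, equation (22) shows that $C_{T_N,\mathcal Q}(U)-\kappa$ is within $\varepsilon_N$ of
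$$\tilde c(U)=\max_\lambda\Big(\sum_j\lambda_jc(U_j)-UI(S;U_\lambda\setminus U)\Big),$$
uniformly in $U$.

By (7) and (25), $\tilde c(U)\le c(U)$. Concentrating $\lambda$ on the index $j$ of (26) and using (25) gives
$$\tilde c(U)\ge c(U_j)-\varepsilon\ge c(U)-3\varepsilon.$$
Since $\varepsilon$ is arbitrary and $\varepsilon_N\to0$, statement 1) follows. ∎

## Appendix D. Proof of Theorem III.5

*Upper bound.* Let $(W,X)$ attain $C_T^{Z'}$, and use the same variables for $Z$. Since $(W,Y)-S-(Z,Z')$,
$$C_T^{Z'}-C_T^Z\le I(W;Z'|Y)-I(W;Z|Y)\le K(S;Z'\|Z).$$
The last step takes $A=(W,Y)$ and $B=Y$ in (8).

*Lower bound.* Let $(A,B)$ attain (8). Replacing $A$ by $(A,B)$, we may assume that $B=\varphi(A)$. Put $Q^\star=P_{A|S}$. For a constant source, the chain $A-S-Z$ turns (13) into
$$\Psi_{\emptyset,Z}(Q)=I(A;\varphi(A),Z)-I(A;S)=H(\varphi(A)|Z)-I(A;S|Z).$$
The first term on the right is concave in $Q$, and $I(A;S|Z)$ is convex in $Q$. Lemma A.2 therefore applies, and
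$$\Psi_{\emptyset,Z'}(Q^\star)-\Psi_{\emptyset,Z}(Q^\star)=I(A;Z'|B)-I(A;Z|B)=K(S;Z'\|Z).\qquad∎$$

## Appendix E. Proof of Theorem III.6

Adding in parallel an independent stateless channel $X'\to Y'$ of capacity $r$ increases every $C_T(U)$ by exactly $r$. The lower bound follows by using independent inputs. The upper bound follows from
$$I(U,W;Y'|Y)\le I(U,W,Y;Y')\le I(X';Y')\le r.$$
Every $r\ge0$ is the capacity of a finite erasure channel.

*1)* By (4), some channel satisfies $C_T(V)-H(V)>C_T(U)-H(U)$. If $H(M)\ge C_T(V)-H(V)$, there is $r\ge0$ with
$$C_T(U)+r-H(U)<H(M)<C_T(V)+r-H(V).$$
Add a parallel channel of capacity $r$. Since $M$ does not change the rates, Theorem II.2 gives the claim.

*2)* For a channel $T$, let $\theta$ be the largest variational distance between $T(\cdot|x,s)$ and $T(\cdot|x',s)$, over all $x,x',s$. Put $\pi=\min_sP_S(s)$ and $\omega(\theta)=h(\theta)+\theta\log|\mathcal S|$. We prove two estimates:
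$$C_T(\emptyset)\ge(\pi\theta)^2/2,\tag{27}$$
$$C_T(V^\delta)-C_T(U^\delta)\le\delta\big(\Lambda+2\omega(\theta)\big)\quad\text{if }\theta\le1/2.\tag{28}$$

*Proof of (27).* Let $x,x',s$ attain $\theta$, and let $W$ be a uniform bit independent of $S$. Send $x'$ if $W=1$ and $S=s$, and send $x$ otherwise. The two conditional output distributions are at distance $P_S(s)\theta$. Pinsker's inequality gives (27).

*Proof of (28).* Take an optimal $(W,X)$ for $V^\delta$, with $X$ a function of $(V^\delta,W,S)$. For $U^\delta$, keep the same conditional distribution of $(W,X)$ given $S$ when the source is idle. When it is active, let $X=W'(S)$. Here $W'$ is a random map from $\mathcal S$ to $\mathcal X$, independent of $(U,S)$, chosen to give the same conditional distribution of $X$ given $S$ as in the active part of the first scheme.

Let $E$ indicate that the source is active. The two schemes give the same distribution of $(E,S,X,Y)$. Expanding (1) with the chain rule on $E$, the terms $I(E;Y)$ and the idle terms cancel. Applying (12) to the active terms gives
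$$C_T(V^\delta)-C_T(U^\delta)\le\delta\big(I(S;W',Y|U)-I(S;W,Y|V)\big).\tag{29}$$
Here and below, the quantities on the right are computed given that the source is active.

Fix an input $x_0$. In each scheme, couple $Y$ maximally, given $(X,S)$, with $\bar Y\sim T(\cdot|x_0,S)$. Then $\Pr(Y\ne\bar Y)\le\theta$, and $\bar Y$ depends on the source, the auxiliary variable and the input only through $S$.

If two variables $G,G'$ differ with probability at most $\theta\le1/2$, conditioning on the indicator of $\{G\ne G'\}$ gives
$$H(S|G)\le H(S|G')+\omega(\theta).$$
Moreover, $W'$ is independent of $(U,S,\bar Y)$. Hence
$$I(S;W',Y|U)\le I(S;W',\bar Y|U)+\omega(\theta)=I(S;\bar Y|U)+\omega(\theta),$$
$$I(S;W,Y|V)\ge I(S;Y|V)\ge I(S;\bar Y|V)-\omega(\theta).$$
Finally,
$$I(S;\bar Y|U)-I(S;\bar Y|V)=I(V;\bar Y)-I(U;\bar Y)\le\Lambda.$$
Substituting in (29) proves (28).

*Conclusion.* Suppose that $V^\delta$ is achievable, so that $C_T(V^\delta)\ge H(V^\delta)$, and that $C_T(U^\delta)\le H(U^\delta)$. By (3) and (27),
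$$(\pi\theta)^2/2\le C_T(\emptyset)\le H(U^\delta)=h(\delta)+\delta H(U).$$
The right side tends to zero with $\delta$. Thus, for $\delta$ below some $\delta_0$ that does not depend on $T$, we have $\theta\le1/2$ and
$$2\omega(\theta)<H(V)-H(U)-\Lambda.$$
Then (28) gives
$$C_T(U^\delta)>H(V^\delta)-\delta\big(H(V)-H(U)\big)=H(U^\delta),$$
a contradiction. Hence $C_T(U^\delta)>H(U^\delta)$, and $U^\delta$ is achievable.

*3)* By (10), there is $\bar Y$ with $H(V|\bar Y)<H(U|\bar Y)$. Consider the channel that ignores its input and outputs $\bar Y$. Since $I(W;\bar Y|U^\delta)\le I(W;S|U^\delta)$, the rate of $U^\delta$ on this channel is $I(U^\delta;\bar Y)$. The same holds for $V^\delta$. Add a parallel channel whose capacity $r$ satisfies
$$H(V^\delta|\bar Y)=h(\delta)+\delta H(V|\bar Y)<r<h(\delta)+\delta H(U|\bar Y)=H(U^\delta|\bar Y).$$
By Theorem II.2, $V^\delta$ is achievable and $U^\delta$ is not. ∎

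## References

[1] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, no. 1, pp. 19–31, 1980.

[2] N. Merhav and S. Shamai, "On joint source-channel coding for the Wyner–Ziv source and the Gel'fand–Pinsker channel," *IEEE Trans. Inf. Theory*, vol. 49, no. 11, pp. 2844–2855, 2003.

[3] Y.-H. Kim, A. Sutivong and T. M. Cover, "State amplification," *IEEE Trans. Inf. Theory*, vol. 54, no. 5, pp. 1850–1859, 2008.

[4] M. Le Treust, "Correlation between channel state and information source with empirical coordination constraint," arXiv:1501.05501, 2015.

[5] M. Le Treust, "Empirical coordination with two-sided state information and correlated source and state," arXiv:1506.04812, 2015.

[6] N. Bertschinger, J. Rauh, E. Olbrich, J. Jost and N. Ay, "Quantifying unique information," *Entropy*, vol. 16, no. 4, pp. 2161–2183, 2014.

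[7] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[8] T. M. Cover and M. Chiang, "Duality between channel capacity and rate distortion with two-sided state information," *IEEE Trans. Inf. Theory*, vol. 48, no. 6, pp. 1629–1638, 2002.

[9] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography. I. Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, no. 4, pp. 1121–1132, 1993.

[10] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*, Colloq. Math. Soc. János Bolyai, vol. 16, pp. 411–423, 1975.

[11] S. A. Jafar, "Capacity with causal and non-causal side information: a unified view," arXiv:cs/0511001, 2005.

[12] R. Xu, J. Chen, T. Weissman and J.-K. Zhang, "When is noisy state information at the encoder as useless as no information or as good as noise-free state?" arXiv:1611.00270, 2016.

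[13] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, no. 2, pp. 265–272, 1953.

[14] L. Le Cam, "Sufficiency and approximate sufficiency," *Ann. Math. Statist.*, vol. 35, no. 4, pp. 1419–1455, 1964.

[15] K. Bołbotowski and G. Bouchitté, "Kantorovich–Rubinstein duality theory for the Hessian," arXiv:2412.00516, 2024.

[16] P. K. Banerjee, E. Olbrich, J. Jost and J. Rauh, "Unique informations and deficiencies," arXiv:1807.05103, 2018.

[17] C. Tian and S. Shamai, "Broadcast channel cooperative gain: an operational interpretation of partial information decomposition," arXiv:2502.10878, 2025.

[18] Y. Yao and S. A. Jafar, "The capacity region of the broadcast channel with non-signaling assistance," arXiv:2607.27434, 2026.

[19] C. Nair, "Capacity regions of two new classes of two-receiver broadcast channels," *IEEE Trans. Inf. Theory*, vol. 56, no. 9, pp. 4207–4214, 2010.

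[20] J. L. Carter and M. N. Wegman, "Universal classes of hash functions," *J. Comput. Syst. Sci.*, vol. 18, no. 2, pp. 143–154, 1979.
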